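\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Tb}{\mathbf{T}}
\newcommand{\ab}{\bm{\alpha}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\Vm}{V_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Globally Optimal Clustered Control of Transition-Independent MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a central planner who sends one of $M$ signals to each of $C$ clusters of agents in a transition-independent Markov decision process (TI-MDP) with state space $\X$. Fiscko, Kar, and Sinopoli proved that Clustered Value Iteration (CVI) converges in this model. Its limit can be an arbitrarily small fraction of the optimal value, even for separable rewards. We present Shortlist Value Iteration (SVI), which converges geometrically to the optimal value under the same assumptions. When $M^C\le|\X|$, an iteration costs no more, up to a constant, than one round of CVI. For separable rewards, the number of joint signals that SVI examines is bounded independently of $M$. For clusters of bounded size with $D$ free transition probabilities in total, we show that $C^{(D-C)/4}(\log C)^{O(C)}$ candidates per state suffice at any fixed accuracy. The exponent $(D-C)/4$ is optimal among candidate sets that do not depend on the value function. The main tool is a new coreset bound for multi-affine functions. Finally, near-optimal control of a bounded-degree network is reduced to satisfiability problems of linear size. Assuming the recently announced subexponential algorithm for 3-SAT, a complete policy then takes time $O(|\X|^{1+\delta})$ for any $\delta>0$, which is less than one CVI iteration.
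\end{abstract}

\section{Introduction}

Platforms, regulators, and network operators steer large populations through a few signals, such as prices or recommendations. A central planner (CP) gains influence by dividing the population into clusters and addressing each one separately. The difficulty is that the signals must be chosen together. With $M$ options for each of $C$ clusters, the CP faces $M^C$ joint signals at every state.

\subsection{Transition-Independent MDPs}
In a TI-MDP the agents move independently once the current state and the signals are fixed. Each agent may still react to the state of the whole system, so the control problem does not split into one problem per agent. For state space $\X$ and joint signal space $\A$, standard value iteration (VI) spends $O(|\A||\X|^2)$ operations per iteration.

\subsection{Cluster-Based Control Policies}
Fiscko, Kar, and Sinopoli \cite{fks} proposed CVI, which optimizes the signal of one cluster at a time. An iteration costs $O(M|\X|^2)$, so a round over all clusters costs $O(CM|\X|^2)$. Their main convergence theorem \cite[Theorem 1]{fks} states that the iterates have a limit $\widehat V$. Bertsekas \cite{b20} had studied the same update for general multi-agent problems. He showed that if distinct policies have distinct values, it reaches a policy that no single agent can improve.

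Neither result bounds the number of iterations or guarantees the optimal value $V^*$. It is stated in \cite{fks} that $\widehat V=V^*$ for separable rewards, but Section \ref{sec:ex} gives a three-agent counterexample. The hybrid method of \cite{fks} does reach $V^*$, by calling standard VI updates at their full cost.

\subsection{Our Contributions}
We replace convergence to some limit by convergence to $V^*$ at rate $\gamma^k$, where $\gamma$ is the discount factor. The counterexample shows that the algorithm has to change for this to be possible.

Section \ref{sec:svi} introduces SVI and proves its convergence for arbitrary rewards (Theorem \ref{th:main}). Section \ref{sec:sep} contains the main technical work. For separable rewards it removes the factor $M^C$ and obtains a running time linear in $M$ (Theorem \ref{th:short}). It then gives a matching lower bound on the number of candidates (Theorem \ref{th:lower}) and shows that time polynomial in $M$, $|\X|$, and the inverse accuracy is impossible unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem \ref{th:hard}). Section \ref{sec:net} treats sparse networks (Theorem \ref{th:net}), and Section \ref{sec:ex} gives examples.

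\subsection{Comparison to Other Planning Methods}
Global optimality can be obtained by letting the agents choose in sequence and recording the earlier choices in the state \cite{b21,acpo}. In tabular form this keeps at least $|\X||\A|$ entries. Smaller tables suffice if the action-value function has a sparse coordination graph \cite{dtj}, which we do not assume. Sampling methods \cite{sidford} take time nearly linear in $|\X||\A|$ at fixed accuracy and discount. Their cost is polynomial in the inverse accuracy, whereas SVI without pruning depends on it logarithmically. They also retain the factor $|\A|$, which Theorems \ref{th:short} and \ref{th:net} remove.

Several of our tools are classical. Summing out one variable at a time goes back to Yates \cite{yates} and is used in factored planning \cite{spudd,far}. Sharing many polynomial evaluations through a matrix product is due to N\"usken and Ziegler \cite{nz}. Theorem \ref{th:main} combines these two ideas. Reduction to extreme marginals appears in robust factored MDPs \cite{sap}, and geometric rounding of probabilities in influence diagrams \cite{maua}. Our coreset bound builds on convex approximation \cite{dudley,bi,chan}. Our lower bound is related to deterministic identification codes \cite{cdbw}. Section \ref{sec:net} uses sampled trees \cite{kmn} with fixed random scenarios \cite{pegasus}.

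\section{Problem Statement}

There are $N\ge2$ agents. Agent $n$ has a state space $X_n$ with $2\le|X_n|\le d$, where $d$ is a constant, and $\X=\prod_nX_n$. The agents are partitioned into clusters $\C_1,\dots,\C_C$, and $\C(n)$ is the index of the cluster containing $n$. Cluster $c$ has state space $\X_c=\prod_{n\in\C_c}X_n$ and a set $\A_c$ of at most $M$ signals. A joint signal is $\ab=(\alpha_1,\dots,\alpha_C)\in\A=\prod_c\A_c$. We work in the model of \cite{fks}.

\begin{assumption}\label{as:ti}
The transitions are Markovian and time-homogeneous, with
$p(y|x,\ab)=\prod_{n}p_n(y_n|x,\alpha_{\C(n)})$.
\end{assumption}

\begin{assumption}\label{as:r}
The reward is deterministic and satisfies $0\le r(x,\ab)\le R$.
\end{assumption}

Fix $\gamma\in(0,1)$ and put $\Vm=R/(1-\gamma)$. For $V\in\R^{\X}$ and a policy $\Pi:\X\to\A$, write
\[
Q_V(x,\ab)=r(x,\ab)+\gamma\sum_yp(y|x,\ab)V(y),\qquad
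\Tb V(x)=\max_{\ab}Q_V(x,\ab),\qquad
\Tb_\Pi V(x)=Q_V(x,\Pi(x)).
\]
Both operators are monotone $\gamma$-contractions in the supremum norm, with fixed points $V^*$ and $V^\Pi$. A policy is \emph{$\epsilon$-optimal} if $V^\Pi\ge V^*-\epsilon\Vm$ at every state. The kernels $p_n$ and the rewards are given as tables, and our upper bounds count arithmetic operations and comparisons.

At a fixed state, a signal acts on cluster $c$ through $D_c=\sum_{n\in\C_c}(|X_n|-1)$ free probabilities. We put $D=\sum_cD_c$. For binary agents $D=N$.

\section{Solving for an Optimal Clustered Policy}\label{sec:svi}

\subsection{Algorithm Statement}
CVI shrinks the search by freezing all clusters but one. SVI instead discards signals that are never much better than those it keeps, and searches jointly over the rest.

\begin{definition}
A set $\B\subseteq\A$ is \emph{$\eta$-sufficient} at $x$ if
\begin{equation}\label{eq:suff}
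\max_{\ab\in\B}Q_V(x,\ab)\ge\Tb V(x)-\eta\Vm\qquad\text{for every }V\in[0,\Vm]^{\X}.
\end{equation}
Sets $B_c\subseteq\A_c$ are \emph{$\eta$-shortlists} at $x$ if their product is $\eta$-sufficient.
\end{definition}

The full lists $B_c=\A_c$ always qualify. Smaller ones are constructed in Section \ref{sec:sep}.

\begin{algorithm}[ht]
$V_0\gets0$, and choose any policy $\Pi^0$\;
\For{$k=0,1,2,\dots$}{
 $\eta_k\gets\gamma^{k+1}/((k+1)(k+2))$\;
 \For{$x\in\X$}{
  Choose $\eta_k$-shortlists $B_1,\dots,B_C$ at $x$\;
  Evaluate $Q_{V_k}(x,\cdot)$ on $\{\Pi^k(x)\}\cup\prod_cB_c$ by Lemma \ref{l:elim}\;
  Let $V_{k+1}(x)$ be the largest value and $\Pi^{k+1}(x)$ a maximizer\;
 }
}
\caption{Shortlist Value Iteration (SVI)}
\end{algorithm}

\subsection{Convergence}

\begin{theorem}\label{th:main}
\textbf{Global Convergence of SVI.} Under Assumptions \ref{as:ti} and \ref{as:r}, the iterates $V_k$ are nondecreasing and
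\begin{equation}\label{eq:rate}
V^*-2\gamma^k\Vm\le V_k\le V^{\Pi^k}\le V^*\qquad\text{for all }k\ge0.
\end{equation}
Given shortlists with $\prod_c|B_c|\le K$ at every state, an iteration takes
\begin{equation}\label{eq:cost}
O\big(CM|\X|\max\{|\X|,K\}\big)
\end{equation}
operations. If $|\A|\le|\X|$, an iteration with full lists can also be performed in
\begin{equation}\label{eq:fast}
M^2\,|\X|^{2+o(1)}\,(|\A|/|\X|)^{0.24}
\end{equation}
operations.
\end{theorem}

For $K\le|\X|$, the bound \eqref{eq:cost} is the cost of one round of CVI. For fixed $M$ and $|\A|\le|\X|^{1-\delta}$ with $\delta>0$, the bound \eqref{eq:fast} is polynomially smaller than the $O(M|\X|^2)$ cost of a single CVI iteration. Two lemmas supply these bounds.

\begin{lemma}\label{l:elim}
\textbf{Elimination of Clusters.} Fix $x$ and $V$, and let $\prod_c|B_c|\le K$. The sums $\sum_yp(y|x,\ab)V(y)$ for all $\ab\in\prod_cB_c$ can be computed in $O(CM\max\{|\X|,K\})$ operations.
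\end{lemma}

\begin{proof}
Order the clusters so that $\log|B_c|/\log|\X_c|$ is nondecreasing. Write $y^c\in\X_c$ for the next state of cluster $c$. Put $F_0=V$ and
\[
F_c(\alpha_1,\dots,\alpha_c,y^{c+1},\dots,y^C)=\sum_{y^c}\Big(\prod_{n\in\C_c}p_n(y_n|x,\alpha_c)\Big)F_{c-1}(\alpha_1,\dots,\alpha_{c-1},y^c,\dots,y^C).
\]
By Assumption \ref{as:ti}, $F_C$ is the required table. Let $s_c$ be the size of $F_c$. Since $s_c/s_{c-1}=|B_c|/|\X_c|$, the sizes first do not increase and then do not decrease. Hence $s_c\le\max\{s_0,s_C\}\le\max\{|\X|,K\}$.

For each $\alpha_c$, sum out the agents of $\C_c$ one at a time. Each agent at least halves the table, so $F_c$ takes at most $2|B_c|s_{c-1}$ multiplications and as many additions. Summing over $c$ proves the claim.
\end{proof}

\begin{lemma}\label{l:share}
\textbf{Sharing Work Between States.} If $|\A|\le|\X|$, then $Q_V$ can be computed on all of $\X\times\A$ within the bound \eqref{eq:fast}.
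\end{lemma}

\begin{proof}
We use the fact that a $\nu\times\sigma$ matrix and a $\sigma\times\nu$ matrix can be multiplied in $\nu^{2+o(1)}$ operations when $\sigma\le\nu^{0.32}$ \cite{vxxz}.

Write $|\A|=|\X|^a$. Order the clusters as in Lemma \ref{l:elim}, with full lists, and list the agents cluster by cluster. Let $J$ be the longest initial segment of agents with $\sigma=\prod_{n\in J}|X_n|\le|\X|^{0.24}$. Then $\sigma\ge|\X|^{0.24}/d$. By the ordering, the clusters contained in $J$ have at most $\sigma^a$ joint signals. At most one more cluster meets $J$, so the clusters meeting $J$ have $\mu\le M\sigma^a$ joint signals.

Form the $|\X|\mu\times\sigma$ matrix whose rows are the laws of $y_J$, one for each state and each of these signals. Multiply it by $V$, arranged as a $\sigma\times\nu$ matrix with $\nu=|\X|/\sigma$. We have $\sigma\le\nu^{0.24/0.76}\le\nu^{0.32}$. Cutting the rows into $\mu\sigma$ blocks of $\nu$ rows therefore gives a cost of $|\X|^{2+o(1)}\mu/\sigma$. This also covers forming the matrix.

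At each state the agents in $J$ have now been summed out, leaving $\mu\nu$ entries. Finish as in Lemma \ref{l:elim}. All later tables have size at most
\[
\max\{\mu\nu,|\A|\}\le dM|\X|(|\A|/|\X|)^{0.24}.
\]
Since $C\le\log_2|\X|$, the total over all states is bounded by \eqref{eq:fast}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We show by induction that $V_k\le\Tb_{\Pi^k}V_k$. For $k=0$ this holds because $r\ge0$. As $\Pi^k(x)$ is always a candidate,
\[
V_{k+1}=\Tb_{\Pi^{k+1}}V_k\ge\Tb_{\Pi^k}V_k\ge V_k .
\]
Applying $\Tb_{\Pi^{k+1}}$ to $V_{k+1}\ge V_k$ completes the induction. Iterating $\Tb_{\Pi^k}$ now gives $0\le V_k\le V^{\Pi^k}\le V^*\le\Vm$.

Thus \eqref{eq:suff} applies to $V_k$, and $e_k=\|V^*-V_k\|_\infty$ satisfies $e_{k+1}\le\gamma e_k+\eta_k\Vm$. It follows that
\[
\gamma^{-k}e_k\le\Vm+\Vm\sum_{j<k}\frac1{(j+1)(j+2)}\le2\Vm,
\]
which proves \eqref{eq:rate}. The costs follow from Lemmas \ref{l:elim} and \ref{l:share}.
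\end{proof}

\begin{remark}
For unstructured rewards and $|\A|\ge|\X|$, the bound \eqref{eq:cost} is within a factor $O(CM)$ of the best possible. Suppose that every state is absorbing and has one unknown joint signal with reward $R$, all others having reward $0$. Finding a $\frac12$-optimal policy then requires reading $\Omega(|\X||\A|)$ rewards.
\end{remark}

\section{Separable Systems}\label{sec:sep}

To go below $|\A|$ candidates per state, the reward must have some structure.

\begin{definition}
The system is \emph{separable} if $r(x,\ab)=\sum_cr_c(x,\alpha_c)$, with each $r_c$ given as a table.
\end{definition}

This includes the separable systems of \cite{fks}, and every reward that depends only on the state.

\subsection{Construction of Shortlists}

\begin{theorem}\label{th:short}
\textbf{SVI on Separable Systems.} Consider a separable TI-MDP with fixed $\gamma$, and let $\eta,\epsilon\in(0,1)$.
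\begin{enumerate}
\item[(a)] For every clustering there are $\eta$-shortlists with $|B_c|\le(1+dN/\eta)^{D_c}$. SVI finds an $\epsilon$-optimal policy in time $M|\X|^{O(\log(N/\epsilon))}$.
\item[(b)] If the clusters have bounded size, there are $\eta$-shortlists with
\[
|B_c|=O\Big(\eta^{-1}(C/\eta^2)^{(D_c-1)/4}\log^{3D_c+2}(2C/\eta)\Big).
\]
For fixed $\epsilon$ and $C\to\infty$, SVI finds an $\epsilon$-optimal policy in time $M\,C^{(D-C)/4}(\log C)^{O(C)}$.
\item[(c)] If every cluster is one binary agent, there are $\eta$-shortlists with $|B_c|\le2\lceil1/\eta\rceil$, and the time is $M|\X|^{O(\log(2/\epsilon))}$. If in addition the reward depends only on the state, two signals per cluster suffice with no loss.
\end{enumerate}
\end{theorem}

Part (b) rests on a geometric lemma. Call a polynomial \emph{multi-affine} if it is affine in each variable separately. Expectations over the next state of a cluster are multi-affine in its free probabilities. For linear functions we have the following known result.

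\begin{lemma}\label{l:kernel}
\textbf{Coresets for Linear Functions} \cite{dudley,bi,chan}\textbf{.} Fix $m$, and let $\delta\in(0,1]$. Every finite subset $P$ of the unit ball of $\R^m$ has a subset $P'$ of size $O(\delta^{-(m-1)/2})$ such that $\max_{q\in P'}\ip wq\ge\max_{q\in P}\ip wq-\delta\|w\|$ for all $w\in\R^m$.
\end{lemma}

Treating each monomial as a coordinate would extend this to multi-affine functions with exponent $(2^m-2)/2$. We show that the exponent $(m-1)/2$ need not increase at all.

\begin{lemma}\label{l:core}
\textbf{Coresets for Multi-Affine Functions.} Fix $m$, and let $\F$ be the set of multi-affine polynomials on $\R^m$ with coefficients in $[-1,1]$. For every finite nonempty $S\subset[0,1]^m$ and $h\in(0,\frac12]$ there is $B\subseteq S$ with
\[
|B|=O\big(h^{-(m-1)/2}\log^{2m+2}(1/h)\big),\qquad \max_Bf\ge\max_Sf-O(h)\quad\text{for all }f\in\F.
\]
Such a set can be found in time $|S|h^{-O(1)}$. All constants depend only on $m$.
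\end{lemma}

\begin{proof}
For $m=1$ keep the two extreme points. Let $m\ge2$. We may discard every point that maximizes no nonconstant member of $\F$ over $S$. For each remaining $p$, fix a nonconstant $f_p\in\F$ that is maximized at $p$. A \emph{scale} is a number $2^{-i}$ with $i\ge0$ an integer.

\emph{Step 1: for every scale $g$, the set $S$ splits into $O(g^{-(m-1)}\log^{2m}(2/g))$ pieces of diameter at most $g$.}

Fix $p\in S$ and write $f_p(p+v)-f_p(p)=\sum_{j=1}^m\phi_j(v)$, where $\phi_j$ is multi-affine and homogeneous of degree $j$. Let $a_j$ be the maximum of $|\phi_j|$ on the unit sphere. Not all $a_j$ vanish.

Every nonconstant multi-affine monomial has mean zero on the sphere. A nonzero $\phi_j$ therefore takes a positive value there. By compactness, its maximum is at least $2\kappa a_j$ for a constant $\kappa\in(0,\frac12]$. By equivalence of norms, $\phi_j$ is $O(a_j)$-Lipschitz on the sphere. Hence $\phi_j\ge\kappa a_j$ on a spherical cap $\Gamma_j$, which can be taken from a fixed finite family of caps of positive radius.

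Call $t>0$ \emph{$j$-dominant} if $a_j>0$ and $a_it^i\le(\kappa/m)a_jt^j$ for all $i\ne j$. For such $t$ and $v\in\Gamma_j$ we get $f_p(p+tv)>f_p(p)$, so
\begin{equation}\label{eq:cone}
p+tv\notin S.
\end{equation}
The $j$-dominant numbers form a relatively closed interval of $(0,\infty)$, and these intervals are disjoint. If $t$ lies in none of them, two nonzero terms $a_it^i$ and $a_jt^j$ are within a factor $m/\kappa$ of each other. Such $t$ lie in $O(1)$ intervals, each with a bounded ratio of endpoints.

Thus all but $O(1)$ of the steps $[2^{-i-1},2^{-i}]\subseteq[g,1]$ lie inside a dominant interval. Define the \emph{type} of $p$ by recording, for each $j$, the union of the steps inside its $j$-dominant interval and the cap $\Gamma_j$. There are $O(\log^{2m}(2/g))$ types.

Fix a type and one of its intervals $[t_1,t_2]$, with cap $\Gamma$. Consider a set of points of this type with diameter at most $t_2$. If two of them are at distance at least $t_1$, then \eqref{eq:cone}, applied at both points, shows that the direction between them avoids $\Gamma\cup-\Gamma$. Their projections along the axis of $\Gamma$ are therefore at distance $\Omega(t_1)$. By a volume bound in $\R^{m-1}$, a maximal $t_1$-separated subset has $O((t_2/t_1)^{m-1})$ points. So the set splits into $O((t_2/t_1)^{m-1})$ pieces of diameter at most $t_1$.

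Now refine the points of one type from diameter $1$ down to diameter $g$. Each of the at most $m$ intervals contributes the factor just found. Each of the $O(1)$ other steps contributes a constant factor. This gives $O(g^{-(m-1)})$ pieces per type, and proves Step 1.

\emph{Step 2: selection of $B$.}
Let $g_0$ be the smallest scale that is at least $\sqrt h$. For every scale $g\ge g_0$ and every piece $P$ at that scale, choose $o\in P$. For each signed coordinate vector $u\in\{\pm e_1,\dots,\pm e_m\}$ define
\[
\psi(q)=q-o-\frac{\|q-o\|^2}{4g}\,u .
\]
The set $\psi(P)$ lies in the ball of radius $2g$. By Lemma \ref{l:kernel}, some $O((g^2/h)^{(m-1)/2})$ points of $P$ preserve the maximum of every $\ip w{\psi(\cdot)}$ up to $\|w\|h/g$. Put them in $B$. The powers of $g$ cancel against those of Step 1, so $|B|=O(h^{-(m-1)/2}\log^{2m+1}(1/h))$.

\emph{Step 3: accuracy.}
Choose a constant $\Lambda$ such that, for $f\in\F$ and $p,q$ in the cube,
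\[
\|\nabla f(p)\|_\infty\le\Lambda,\qquad f(q)-f(p)\ge\ip{\nabla f(p)}{q-p}-\Lambda\|q-p\|^2 .
\]
Let $p$ maximize $f$ over $S$ and put $G=\|\nabla f(p)\|_\infty$. If $G<6\Lambda g_0$, take a point of $B$ in the piece of $p$ at scale $g_0$. It loses $O(g_0^2)=O(h)$.

Otherwise take the scale $g$ with $G/(12\Lambda)<g\le G/(6\Lambda)$, so that $g\ge g_0$. Let $P$ be the piece of $p$ at this scale, and choose $u$ with $\ip u{\nabla f(p)}=G$. Put
\[
\lambda=\frac{G}{4g-2\ip u{p-o}},\qquad w=\nabla f(p)+2\lambda(p-o).
\]
The denominator lies in $[2g,6g]$, so $\Lambda\le\lambda\le6\Lambda$ and $\|w\|=O(g)$. Also $\ip uw=4g\lambda$. For $q\in P$ this gives
\[
\ip w{\psi(q)-\psi(p)}=\ip{\nabla f(p)}{q-p}-\lambda\|q-p\|^2\le f(q)-f(p).
\]
By Step 2, the left side is at least $-\|w\|h/g=-O(h)$ for some $q\in B\cap P$.

\emph{Step 4: computation.}
Every $f\in\F$ is uniformly within $2^mh$ on the cube of one of the $h^{-O(1)}$ members whose coefficients are multiples of $h$. For each of these, list the points of $S$ that are within the error of Step 3 of its maximum. The set $B$ meets every list. The greedy hitting set algorithm therefore finds a set that meets every list and is larger than $B$ by a factor $O(\log(1/h))$. Its time is $|S|h^{-O(1)}$.
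\end{proof}

\begin{proof}[Proof of Theorem \ref{th:short}]
Fix $x$, and let $\rho_c$ be the length of the range of $r_c(x,\cdot)$. Separability gives $\sum_c\rho_c\le R$. We repeatedly use that changing the law of the next state by $\tau$ in total variation changes the expectation of $V\in[0,\Vm]^\X$ by at most $\tau\Vm$.

(a) Group the signals of cluster $c$ by rounding their $D_c$ free probabilities down to multiples of $\eta/(dN)$. From each group keep a signal of largest reward. Replacing all signals by their representatives loses no reward. It moves each agent's law by at most $\eta/N$, and so moves the joint law by at most $\eta$.

(b) Mix each agent's law with the uniform law on $X_n$, giving the latter weight $\eta/(8N)$. Call the result $\tilde p_n$. Every joint law moves by at most $\eta/8$, and every entry of $\tilde p_n$ is at least $\eta/(8dN)$.

Divide the range of $r_c(x,\cdot)$ into $\lceil4/\eta\rceil$ equal intervals. Put two signals of cluster $c$ in the same class if they agree on the following data:
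\begin{itemize}
\item the interval containing the reward;
\item for each $n\in\C_c$, the first most likely state $s_n$ under $\tilde p_n$;
\item for each $n\in\C_c$ and $s\ne s_n$, the integer $j(n,s)$ with $\theta_{n,s}:=2^{j(n,s)}\tilde p_n(s)\in(\frac12,1]$.
\end{itemize}
As $N=O(C)$, there are $O(\eta^{-1}\log^{D_c}(2C/\eta))$ classes. Within a class, the point $\theta\in[0,1]^{D_c}$ determines the smoothed law $P_\theta$ of the cluster. Apply Lemma \ref{l:core} to every class with $h=\kappa'\eta/\sqrt C$, where $\kappa'$ is a small constant. Let $B_c$ contain one signal for each selected point. It has the stated size.

Take any signal $\alpha_c$, with point $\theta$. For every $f\in\F$, some selected $\theta'$ in its class has $f(\theta')\ge f(\theta)-O(h)$. The set $\F$ is convex, compact, and symmetric. The minimax theorem therefore gives one distribution on these selected points with
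\[
|\E f(\theta')-f(\theta)|=O(h)\qquad\text{for all }f\in\F.
\]
For $y\in\X_c$, the function $\theta'\mapsto P_{\theta'}(y)/P_\theta(y)$ is a product over agents of affine functions of disjoint sets of variables. The factor of agent $n$ has coefficients of absolute value at most $|X_n|$, because $\theta_{n,s}>\frac12$ and $\tilde p_n(s_n)\ge1/|X_n|$. The function thus belongs to $|\X_c|\F$, and
\[
\frac{\E P_{\theta'}(y)}{P_\theta(y)}=1+O(h)\qquad\text{for every }y\in\X_c .
\]
Hence the $\chi^2$ divergence of the mixture $\E P_{\theta'}$ from $P_\theta$ is $O(h^2)$, and so is the relative entropy.

Given $\ab$, draw such a replacement independently in every cluster, obtaining a random $\bb\in\prod_cB_c$. Relative entropy adds over clusters. By Pinsker's inequality, the averaged smoothed law under $\bb$ is within $O(h\sqrt C)\le\eta/4$ of the smoothed law under $\ab$, if $\kappa'$ is small enough. Undoing the smoothing on both sides adds $\eta/4$. The reward falls by at most $\sum_c\eta\rho_c/4\le\eta R/4$. Therefore $\E Q_V(x,\bb)\ge Q_V(x,\ab)-\eta\Vm$, which implies \eqref{eq:suff}.

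(c) Divide the range of $r_c(x,\cdot)$ into $\lceil1/\eta\rceil$ equal intervals. From each, keep signals with the smallest and the largest probability of moving to state $1$. The expectation of $V$ is affine in this probability. We may therefore replace the signals one cluster at a time, within their intervals, without lowering it. The reward falls by at most $\eta R$. If the reward depends only on the state, one interval suffices and nothing is lost.

It remains to bound the times. By \eqref{eq:rate}, $k_\epsilon=\lceil\log(2/\epsilon)/\log(1/\gamma)\rceil$ iterations suffice. During these iterations $\eta_k\ge\gamma\epsilon/(2k_\epsilon(k_\epsilon+1))$, so $\log(1/\eta_k)=O(\log(2/\epsilon))$. Each construction above takes time $M(N/\eta)^{O(1)}$ per state. The three bounds now follow from \eqref{eq:cost} and $2^N\le|\X|\le d^N$.
\end{proof}

\subsection{Lower Bounds}
The exponent in Theorem \ref{th:short}(b) cannot be lowered, even by candidate sets that are not products.

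\begin{theorem}\label{th:lower}
\textbf{Optimality of the Shortlists.} Fix $0<\eta<\gamma$ and a bound $n_0$ on the cluster size. For any such clustering there is a TI-MDP with constant reward in which every $\eta$-sufficient set, at every state, has size at least
$C^{(D-C)/4}(\log C)^{-O(C)}$ as $C\to\infty$.
\end{theorem}

\begin{proof}
Let $r=R=1$ and $h=(\ln C)/\sqrt C$. Let $\A_c$ be a maximal set of unit vectors in $\R^{D_c}$ whose pairwise inner products are at most $1-h$. Then $|\A_c|=\Theta(h^{-(D_c-1)/2})$.

Parametrize each agent's law by the probabilities of all its states but the last, and let $z_c\in\R^{D_c}$ correspond to uniform laws. At every state, let the signal $\alpha_c$ produce the parameters $z_c+\alpha_c/d^2$. These are valid probabilities. Let $Y_c\in\{0,1\}^{D_c}$ be the corresponding indicators of the next state, so that $\|Y_c\|^2\le n_0$. For $\ab\in\A$ define
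\[
Z_{\ab}=\sum_c\ip{\alpha_c}{Y_c-z_c-\alpha_c/d^2}.
\]
Its variance is at most $n_0C$ under every joint signal. Its mean is $0$ under $\ab$, and at most $-ht/d^2$ under a joint signal that differs from $\ab$ in $t$ clusters.

Choose a constant $a>0$ with $1-2n_0/a^2>\eta/\gamma$. Let $V$ equal $\Vm$ on the event $Z_{\ab}>-a\sqrt C$ and $0$ elsewhere. Suppose that $\bb$ differs from $\ab$ in at least $t_0=2ad^2C/\ln C$ clusters. Then $Z_{\ab}$ has mean at most $-2a\sqrt C$ under $\bb$, and Chebyshev's inequality gives
\[
Q_V(x,\ab)-Q_V(x,\bb)\ge\gamma\Vm(1-2n_0/a^2)>\eta\Vm .
\]
So an $\eta$-sufficient set $\B$ has a member within Hamming distance $t_0$ of every $\ab$. A Hamming ball of this radius has at most $2^CM^{t_0}=2^{O(C)}$ elements, since $M=C^{O(1)}$. Hence $|\B|\ge2^{-O(C)}|\A|\ge2^{-O(C)}h^{-(D-C)/2}$, as claimed.
\end{proof}

Theorem \ref{th:lower} concerns candidates chosen without knowledge of $V$. For arbitrary algorithms we prove a weaker bound.

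\begin{theorem}\label{th:hard}
\textbf{No Fully Polynomial Method.} Fix a rational $\gamma$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm finds $\epsilon$-optimal policies of separable TI-MDPs in time $\Phi(|\X|)(M/\epsilon)^{O(1)}$ for a computable function $\Phi$. This holds even if every cluster is one agent with at most three states and the reward is the state of one binary agent.
\end{theorem}

\begin{proof}
We reduce from $k$-Clique, which is W[1]-hard \cite{df}. Let the graph have vertices $0,\dots,v-1$ and at least one edge. Introduce variables $t_i\in\{0,\dots,v-1\}$ for $i\le k$, and $t_{ij}\in\{a+vb: a\text{ and }b\text{ are adjacent}\}$ for $i<j\le k$. The nonnegative integer
\[
q(t)=\sum_{i<j}(t_{ij}-t_i-vt_j)^2
\]
can be zero exactly when the graph has a $k$-clique.

Give each variable an agent whose signals are its allowed values. Under signal $a$, its next state $Y$ is binomial with two trials and success probability $a/v^2$. Then $v^2Y/2$ has mean $a$, and $v^4\mathbf 1\{Y=2\}$ has mean $a^2$. Expand $q$ and substitute these estimators. By independence, we obtain a function $Z(y)$ with mean $q(t)$ and $|Z|\le L:=k^2(v+2)^2v^4$.

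Add an uncontrolled binary agent whose state is the reward. It moves to state $1$ with probability $\frac12-Z(y)/(2L)$, where $y$ is the current state of the other agents. A joint signal affects only the reward two steps later, so
\[
V^*(x)-Q_{V^*}(x,t)=\gamma^2\,\frac{q(t)-\min q}{2L}.
\]
Since $V^\Pi(x)\le Q_{V^*}(x,\Pi(x))$, an $\epsilon$-optimal policy with $\epsilon=\gamma^2(1-\gamma)/(4L)$ minimizes $q$. Here $|\X|$ depends only on $k$, while $M$ and $1/\epsilon$ are polynomial in $k$ and $v$.
\end{proof}

\section{Sparse Networks}\label{sec:net}

So far each agent could react to the entire state in an arbitrary way. We now consider agents that react to a few neighbors. The interactions may be strong, and the graph may have large treewidth.

\begin{definition}
A TI-MDP is a \emph{$\Delta$-sparse network} if $r(x,\ab)=\sum_nr_n(x,\alpha_{\C(n)})$ with $0\le r_n\le1$, both $p_n$ and $r_n$ depend on $x$ through at most $\Delta$ parents of $n$, and each agent is a parent of at most $\Delta$ agents. The input consists of these local tables.
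\end{definition}

The running time below uses the failure of the Exponential Time Hypothesis, which was announced in \cite{eth}; see also \cite{after,ring}. We have not verified that proof, so we state what we need as an assumption. Nothing else in this paper depends on it.

\begin{assumption}\label{as:sat}
For every $\delta>0$, a bounded-error algorithm decides 3-SAT on $v$ variables in time $2^{\delta v}$ times a polynomial in the length of the formula.
\end{assumption}

\begin{theorem}\label{th:net}
\textbf{Control of Sparse Networks.} Fix $M$, $\Delta$, $\epsilon>0$, and a rational $\gamma$. For a $\Delta$-sparse network with any clustering, $O(N)$ random bits determine a policy $\Pi$ with the following properties.
\begin{enumerate}
\item[(a)] With probability at least $1-2^{-N}$, we have $V^\Pi\ge V^*-\epsilon N$ at every state.
\item[(b)] Each $\Pi(x)$ can be computed in polynomial time with $O(N)$ satisfiability tests on 3-CNF formulas that have $O(N)$ variables and clauses.
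\end{enumerate}
Under Assumption \ref{as:sat}, for every $\delta>0$, a bounded-error algorithm therefore computes $\Pi(x)$ in time $O(|\X|^\delta)$ and the whole policy in time $O(|\X|^{1+\delta})$.
\end{theorem}

A generic sampling bound needs about $\log(|\X||\A|)$ scenarios to estimate all action values at once. The point of the proof is that transition independence reduces this number to a constant.

\begin{proof}
Choose constants $H\ge1$ and $\tau>0$ with $2(3\tau+\gamma^H)\le\epsilon(1-\gamma)^2$, and let $W_j=\Tb^j0$. Let $L_j$ be the largest change in $W_j$ caused by changing the state of one agent. For a fixed joint signal, such a change moves the reward by at most $\Delta$. The next states can be coupled to differ in at most $\Delta$ agents. Hence $L_{j+1}\le\Delta(1+L_j)$, and a constant $L\ge1$ bounds $L_0,\dots,L_H$.

Choose a constant $b$ with $2^{-b}\le\tau/(Ld)$. Round each $r_n$ down to a multiple of $2^{-b}$, obtaining a total reward $\hat r$ within $\tau N$ of $r$. A \emph{scenario} $\xi$ consists of $b$ independent fair bits for each agent. Use them to sample that agent's next state from a law within $d2^{-b}$ of $p_n$ in total variation, and call the resulting state $\varphi(x,\ab,\xi)$. Draw $s$ independent scenarios and put
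\[
\widehat Q_V(x,\ab)=\hat r(x,\ab)+\frac\gamma s\sum_{i=1}^sV\big(\varphi(x,\ab,\xi^i)\big).
\]
Take $V=W_j$ with $j<H$. The sample average has bias at most $LNd2^{-b}\le\tau N$. It is a function of $sN$ independent blocks of bits, each of which changes it by at most $L/s$. By the bounded differences inequality \cite{mcd}, it deviates from its mean by more than $\tau N$ with probability at most $2\exp(-2\tau^2sN/L^2)$. There are at most $H(dM)^N$ triples $(j,x,\ab)$. So for a large enough constant $s$, with probability at least $1-2^{-N}$,
\begin{equation}\label{eq:unif}
\|\widehat Q_{W_j}-Q_{W_j}\|_\infty\le3\tau N\qquad\text{for all }j<H.
\end{equation}

Define $U_0=0$ and $U_{j+1}(x)=\max_{\ab}\widehat Q_{U_j}(x,\ab)$. Let $\Pi(x)$ be the lexicographically first maximizer of $\widehat Q_{U_{H-1}}(x,\cdot)$. On the event \eqref{eq:unif}, induction gives $\|\widehat Q_{U_j}-Q_{W_j}\|_\infty\le3\tau N/(1-\gamma)$. Consequently
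\[
\|\widehat Q_{U_{H-1}}-Q_{V^*}\|_\infty\le e:=\frac{(3\tau+\gamma^H)N}{1-\gamma}.
\]
Thus $\Tb_\Pi V^*\ge V^*-2e$, and $V^\Pi\ge V^*-2e/(1-\gamma)\ge V^*-\epsilon N$. This proves (a).

For (b), label each word $w$ of length less than $H$ over $\{1,\dots,s\}$ with a joint signal $\ab_w$. Set $x_\emptyset=x$ and $x_{wi}=\varphi(x_w,\ab_w,\xi^i)$. Unrolling the recursion gives
\[
U_H(x)=\max_{(\ab_w)}\sum_w(\gamma/s)^{|w|}\,\hat r(x_w,\ab_w).
\]
The root labels of the maximizing labelings are exactly the maximizers of $\widehat Q_{U_{H-1}}(x,\cdot)$.

There are $O(1)$ words, so a labeling has $O(N)$ bits. After multiplication by a fixed integer, the objective is a sum of $O(N)$ bounded integers, each depending on $O(1)$ of these bits. A balanced tree of adders computes it with $O(N)$ gates. With one variable per gate, asking whether the objective reaches a threshold is a 3-CNF formula of size $O(N)$. Binary search finds the maximum, and $O(N)$ further tests fix the bits of $\Pi(x)$.

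For the final statement, repeat each test $O(N)$ times and take the majority, and use $2^N\le|\X|\le d^N$.
\end{proof}

\begin{remark}
The bound per state requires some statement like Assumption \ref{as:sat}. Given a 3-CNF formula with boundedly many occurrences of each variable, let one agent per variable copy its binary signal, and let one agent per clause earn $1$ when its clause is satisfied. Then $\Pi(x)$ is an assignment that satisfies the largest possible number of clauses up to $\epsilon N/\gamma$.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{CVI on a Separable System}
Take three binary agents, each in its own cluster. Agents $1$ and $2$ copy their signals $\alpha_1,\alpha_2\in\{0,1\}$. Agent $3$ is uncontrolled and moves to $x_1x_2$. For $\delta>0$, let
\[
r(x,\ab)=\delta(1-\alpha_1)+\delta(1-\alpha_2)+x_3,
\]
which is separable in the sense of \cite{fks}. Start CVI with $V_0=0$ and with both signals equal to $0$ at every state.

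By induction, the policy never changes and $V_k$ depends only on $(x_1x_2,x_3)$. Indeed, changing one signal to $1$ leaves the next value of this pair unchanged and forfeits $\delta$. Hence $\widehat V(0,0,0)=2\delta/(1-\gamma)$. Sending $1$ to both agents gives $V^*(0,0,0)\ge\gamma^2/(1-\gamma)$, so the ratio tends to zero with $\delta$.

The optimality proof in \cite{fks} treats a cluster's share of the value as a function of that cluster's state alone. Here the share of agent $3$ depends on $x_1x_2$. SVI converges to $V^*$ on this system, and $|\A|\le|\X|$.

\subsection{VI, CVI, and SVI}
The table counts multiplications per state in computing expectations, for two system sizes simulated in \cite{fks}. Both have $M=3$ and one agent per cluster. The first row uses full lists. The second uses the exact shortlists of Theorem \ref{th:short}(c). In both rows SVI performs an exact Bellman update, so the separate comparison with $\Pi^k(x)$ is omitted.

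\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
System & VI iteration & CVI round & SVI iteration\\\hline
6 agents with 3 states & 531{,}441 & 13{,}122 & 13{,}122\\\hline
7 binary agents, reward $r(x)$ & 279{,}936 & 2{,}688 & 1{,}792\\\hline
\end{tabular}
\end{center}

\section{Conclusion}
SVI converges to the optimal value of a clustered TI-MDP at rate $\gamma^k$. An iteration costs as little as a round of CVI whenever there are at most $|\X|$ candidates per state. For separable systems with bounded clusters, we determined the number of candidates needed at fixed accuracy: it is $C^{(D-C)/4}$ up to a polylogarithmic factor per cluster, however many signals are available. For sparse networks, near-optimal control reduces to satisfiability problems of linear size.

Our matching lower bound applies to candidates chosen independently of the value function. It remains open whether a search guided by the value function can solve all separable systems, at fixed accuracy, in time polynomial in $M$ and $|\X|$.

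\end{document}
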